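# Tight Complexity of Asynchronous Parallel Stochastic Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton methods are used because they adapt to ill-conditioning, but the linear rate proved for asynchronous stochastic L-BFGS (AsySQN) deteriorates exponentially with the dimension. We propose an asynchronous stochastic quasi-Newton method whose complexity is governed by the condition number $K$ in an unknown metric, which may be the best one, and by the log-determinant divergence $\psi$ between that metric and the initial matrix. For $n$ components and delay $\tau$, put $J=\ln(1/\epsilon)$ and $\nu=\min\{n,K\}$. The method reaches relative accuracy $\epsilon$ with
$$O(nJ)+\tilde O\Big((\sqrt\nu+\tau)\sqrt{KJ(J+\psi)}+(\nu+\tau)\psi\Big)$$
evaluations of components and their gradients. It needs no Hessians, and it also tolerates unbounded, sample-dependent delays. A lower bound for zero-respecting methods, which include AsySQN, shows that every term is necessary up to logarithmic factors.

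## 1. Introduction

Large learning problems call for methods that sample the data, run on many processors and cope with ill-conditioning. Stochastic quasi-Newton methods aim at all three. With variance reduction [2], stochastic L-BFGS converges linearly [3, 4]. The rate, however, depends on both the condition number $\kappa$ of the problem and a bound $\kappa_H$ on that of the L-BFGS matrices, so it does not improve on first-order rates.

Gains from curvature have been proved in other settings. Subsampled Hessians give fast rates locally or under regularity of the Hessian [5, 6]. With full gradients, the global analysis of BFGS [7] (after a change of variables) and online scaling [9] eventually give a complexity linear in the optimally preconditioned condition number. Multidimensional backtracking [8] learns a diagonal preconditioner from failed descent tests, and [10] extends online scaling to stochastic gradients. The accelerated quasi-Newton methods of [11, 12] are deterministic and use a Lipschitz Hessian to go beyond Nesterov's rate.

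In the parallel setting, Tong et al. [1] introduced AsySQN. Their main theorem gives a linear rate under bounded delays, with $\kappa_H=((d+M)\kappa)^{d+M}$ for dimension $d$ and memory $M$. First-order methods have much better bounds. Examples are asynchronous accelerated SVRG [13], and mini-batch Katyusha [14] with batches collected asynchronously as in [15]. These bounds depend on the given coordinates.

**Table 1.** Guaranteed numbers of evaluations, omitting constants and line-search costs. $K_f$ is the optimally preconditioned condition number of the average $f$.

| Method | Stochastic | Parallel | Complexity |
|---|---|---|---|
| AsySQN [1] | ✓ | ✓ | no better than $(\kappa\kappa_H)^2J$ |
| Stochastic L-BFGS [4] | ✓ | | $(n+M\kappa^{M+2})J$ |
| Accelerated SVRG [13], dense data | ✓ | ✓ | $(n+\sqrt{n\kappa(1+\tau)})J$ |
| Mini-batch Katyusha [14] | ✓ | ✓ | $(n+(\sqrt n+\tau)\sqrt\kappa)J$ |
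| BFGS [7], online scaling [9] | | | $nK_fJ$ after a warm-up |
| This paper, tight up to logarithms | ✓ | ✓ | $nJ+(\sqrt\nu+\tau)\sqrt{KJ(J+\psi)}+(\nu+\tau)\psi$ |

### 1.1 Contributions

We give a method that contracts by $2/3$ per epoch, after an initial phase, under assumptions weaker than those of [1] (Theorem 4.7). Its cost is accelerated in both the sample size and the delay, relative to any full-matrix metric. For the best metric, $\kappa$ enters only through $\psi\le d\ln(2\kappa)$ (Corollary 4.8). Theorem 5.1 matches the bound up to logarithms, jointly in $n,\tau,K,\psi$ and $\epsilon$. The upper bound is for a new method in the machine model of [1], not for the unchanged AsySQN.

Several ingredients are borrowed: the potential of Byrd and Nocedal [16], rank-one rescalings [17, 18], the Monteiro–Svaiter step [19], optimistic acceleration [20], gradient-corrected subsamples [21], leave-one-out stability [22] and balanced job assignment [23]. The new steps are an analysis of accelerated sampling when smoothness is tested only on the sampled components (Lemma 4.3), and an accelerated stage that keeps its momentum when the metric changes (Lemma 4.5).

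### 1.2 Notations

We write $\|x\|_A^2=x^TAx$ and $\alpha_t=t(t+1)/2$. The minimizer of $f$ is $x^*$, and $\Delta(x)=f(x)-f(x^*)$. The convex conjugate of $h$ is $h^*$. We assume $J\ge3$ throughout, and $O(\cdot)$ hides only absolute constants.

## 2. Algorithm

The problem is
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x).$$
Starting from $w_0$, we seek $x$ with $E[\Delta(x)]\le\epsilon\Delta(w_0)$. Let
$$D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle.$$

### 2.1 Review of the quasi-Newton update

The method keeps a matrix $B\succ0$, initially $B_0$, and its inverse $H$. For $c>0$, *Update*$(u,c)$ is
$$B\leftarrow B+(c-1)\frac{uu^T}{\|u\|_H^2},\qquad H\leftarrow H-\Big(1-\frac1c\Big)\frac{Huu^TH}{\|u\|_H^2}.$$
It does nothing if $u=0$. This is the BFGS update for the correction pair $(Hu/c,u)$, so the usual two-loop recursion applies. It is also a space dilation in the sense of [17].

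Let $\Lambda=8K$. The *test* $(i;x,y)$ computes $u=\nabla f_i(x)-\nabla f_i(y)$ and passes if
$$\|u\|_H^2\le2\Lambda D_i(x,y).$$
If it fails, we call $u$ a *witness*.

### 2.2 The proposed quasi-Newton scheme

The inputs are $K\ge1$, $R\ge1$ and the effective delay $\bar\tau$ of Section 2.3. Set
$$m=\min\{n,\lceil1000K\ln(2dK)\rceil\},\quad L=\lceil\ln(32K^2)\rceil,\quad r=\frac{m+\bar\tau}{\sqrt m+\bar\tau},\quad\lambda=\frac K{r^2},$$
$$Q=\lceil14\sqrt{\lambda R}\rceil,\quad\beta=2400\Lambda,\quad\beta_t=\beta+\lambda\alpha_t,\quad T=\lceil10\sqrt{\beta/\lambda}\rceil,\quad\Lambda'=4\Lambda+\lambda.$$
The matrices $B$ and $H$ are shared by all routines and are never reset.

**Algorithm 1 (epoch $k=0,1,\dots$).**

1. Compute $f(w_k)$ and $\nabla f(w_k)$.
2. If $m=n$, let $\mathcal S=(1,\dots,n)$. Otherwise let $\mathcal S$ be a list of $m$ independent uniform indices. Put
$$\ell_i(x)=f_i(x)-\langle\nabla f_i(w_k)-\nabla f(w_k),x\rangle,\qquad\varphi=\frac1m\sum_{i\in\mathcal S}\ell_i.$$
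3. Set $x=w_k$, and repeat $x\leftarrow$ *Stage*$(x)$ a total of $L$ times.
4. Set $w_{k+1}=x$ if $f(x)<f(w_k)$, and $w_{k+1}=w_k$ otherwise.

**Algorithm 2 (*Stage*$(x_0)$).** Set $G_0=0$. For $t=1,\dots,Q$:

1. Put $z=x_0-HG_{t-1}/(2\lambda)$ and $y=(\alpha_{t-1}x_{t-1}+tz)/\alpha_t$. Call *Prox*$(y)$.
2. If it returns a witness $u$, perform *Update*$(u,8)$ and repeat line 1 with the same $t$.
3. Otherwise let $x_t$ be the returned point, and put $G_t=G_{t-1}+t\nabla\varphi(x_t)$.

Finally perform *Update*$(G_Q,1/2)$ and return $x_Q$.

**Algorithm 3 (*Prox*$(y)$).** Put $F=\varphi+\frac\lambda2\|\cdot-y\|_B^2$ and $a=y$. Repeat the following lines. Any failed test, including one inside *Sweep*, ends the call and returns its witness.

1. If $\|\nabla F(a)\|_H\le\lambda\|a-y\|_B$, return $a$.
2. Put $a'=a-H\nabla F(a)/\Lambda'$. Test $(i;a',a)$ and $(i;y,a)$ for all $i\in\mathcal S$.
3. Put $a^+=$ *Sweep*$(a,\nabla F(a))$. Test $(i;a,a^+)$ for all $i\in\mathcal S$. If $F(a^+)<F(a)$, set $a=a^+$.

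**Algorithm 4 (*Sweep*$(a,g)$).** Set $s_0=G_0=0$ and $v_0=g$. For $t=1,\dots,T$:

1. Put $z_t=-H(G_{t-1}+tv_{t-1})/\beta_t$ and $s_t=(\alpha_{t-1}s_{t-1}+tz_t)/\alpha_t$.
2. Draw $T$ independent uniform entries $i$ of $\mathcal S$. For each, test $(i;a,a+s_t)$, $(i;a,a+s_{t-1})$ and $(i;a+s_{t-1},a+s_t)$.
3. Let $v_t$ be $g$ plus the sample mean of $\nabla f_i(a+s_t)-\nabla f_i(a)$. Put $G_t=G_{t-1}+tv_t$.

Return $a+s_T$.

### 2.3 The asynchronous parallel implementation

As in [1], $P$ threads access a shared memory under a lock. A *job* evaluates one component and its gradient at up to three points. Algorithms 1–4 generate a sequence of batches of jobs.

A free thread takes an unfinished job of the current batch that has been handed out the fewest times. On completion, it writes its result and takes its next job in one locked operation, called a *tick*. Duplicate and outdated results are ignored. The thread that completes a batch publishes the next one. If several tests fail, the first in a fixed order supplies the witness.

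No thread waits for another thread's evaluation, and the iterates do not depend on the schedule. We count all ticks, including those whose results are ignored. Let $\tau\in[0,\infty]$ bound the number of other ticks that occur during one job, and set
$$\bar\tau=\min\{\tau,\ P(2+\ln P)\}.$$

## 3. Preliminaries

### 3.1 Definitions

A pair $(A,K)$ with $A\succ0$ is *admissible* if there are matrices $A_i\succeq0$ with $\frac1n\sum_iA_i\succeq A$ such that
$$\tfrac12\|x-y\|_{A_i}^2\le D_i(x,y)\le\tfrac K2\|x-y\|_A^2\qquad\text{for all }i,x,y.$$
For such a pair, define
$$\Psi(B)=\operatorname{tr}(A^{-1}B)-\ln\det(A^{-1}B)-d\ge0,\qquad\rho(u)=\frac{\|u\|_{A^{-1}}^2}{\|u\|_H^2},$$
with $\rho(0)=0$.

### 3.2 Assumptions

**Assumption 1.** The $f_i$ are differentiable, and some $A$ makes $(A,K)$ admissible with $\Psi(B_0)\le\psi$.

The method does not know $A$. In [1], each $f_i$ is $\mu$-strongly convex with $l$-Lipschitz gradient. This is the special case $A=A_i=B_0=\mu I$, $K=\kappa=l/\mu$ and $\psi=0$.

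By [24, Theorem 2.1.5], admissibility implies
$$\|\nabla f_i(x)-\nabla f_i(y)\|_{A^{-1}}^2\le2KD_i(x,y),\qquad\|\nabla f(x)\|_{A^{-1}}^2\le2K\Delta(x).\tag{1}$$

**Lemma 3.1.** *If $u$ is a witness, Update$(u,8)$ decreases $\Psi$ by at least $1$. For any $u$, Update$(u,1/2)$ changes $\Psi$ by at most $\ln2-\rho(u)/2$.*

*Proof.* For $u\ne0$, the update multiplies $\det B$ by $c$, so $\Psi$ changes by $(c-1)\rho(u)-\ln c$. By (1), a witness has $\rho(u)<1/8$, and $7/8-\ln8<-1$. ∎

## 4. Convergence Analysis

We first bound the cost of asynchrony, and then analyze the routines from the innermost outward.

**Lemma 4.1.** *Under every schedule, a batch of $b$ jobs takes at most $b+\bar\tau$ ticks.*

*Proof.* All $b$ jobs have been handed out after $b-1$ ticks, so all are finished after $b+\tau$ ticks.

For the other bound, consider the job that finishes $j$-th from last. Suppose it is handed out after $c$ earlier handouts. At that moment at least $j$ unfinished jobs are each held by at least $c$ other threads, so $jc\le P-1$. Hence there are at most
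$$\sum_{j\le b}\big(1+\lfloor(P-1)/j\rfloor\big)\le b+P(1+\ln P)$$
handouts. Fewer than $P$ further ticks come from earlier batches. ∎

Components that a sweep does not sample may be very far from smooth in the current metric. In the analysis only, we replace them by the following minorants.

**Lemma 4.2.** *Let $h\ge0$ be convex and differentiable with $h(0)=0$, and put*
$$\tilde h(s)=\max_q\Big\{\langle q,s\rangle-\max\Big(h^*(q),\frac{\|q\|^2}{2\Lambda}\Big)\Big\}.$$
*Then $\tilde h$ is convex and $0\le\tilde h\le h$. Every maximizer $q$ is a subgradient of $\tilde h$ at $s$ and satisfies*
$$\|q\|^2\le2\Lambda(\langle q,s\rangle-\tilde h(s)),\qquad\|q\|\le2\Lambda\|s\|.$$
*If $\|\nabla h(s)\|^2\le2\Lambda(\langle\nabla h(s),s\rangle-h(s))$, then $\tilde h(s)=h(s)$ and $\nabla h(s)$ is a maximizer.*

*Proof.* The objective is upper semicontinuous in $q$ and tends to $-\infty$, so the maximum is attained. Thus $\tilde h$ is a maximum of affine functions, and maximizers are subgradients. Taking $q=0$ gives $\tilde h\ge0$, and $\tilde h\le h^{**}=h$. The first displayed inequality follows from the definition, and the second follows from the first. The last claim holds because $h^*(\nabla h(s))=\langle\nabla h(s),s\rangle-h(s)$. ∎

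**Lemma 4.3.** *Conditionally on the past, with probability at least $3/4$, line 3 of Algorithm 3 finds a witness or at least halves $F(a)-\min F$.*

*Proof.* The matrix $B$ is fixed during the call, so we change variables to make $B=I$. Write "avg" for the mean over $\mathcal S$. Put
$$h_i(s)=D_i(a+s,a),\qquad\Theta(s)=\langle g,s\rangle+\operatorname{avg}\tilde h_i(s).$$
The test $(i;a,a+s)$ is exactly the last condition of Lemma 4.2. Choose maximizers $q_i(s)$ that equal $\nabla h_i(s)$ whenever this test passes. We have
$$\Theta(s)+\tfrac\lambda2\|s\|^2\le F(a+s)-F(a),\tag{2}$$
with equality if the test passes for all $i\in\mathcal S$. Let the left side have minimum $-\Gamma$, attained at $s^*$. Then $\Gamma\ge F(a)-\min F$, and strong convexity gives $\lambda\|s^*\|^2/2\le\Gamma$.

*Step 1: an ideal run.* Run Algorithm 4 with the same samples, using $q_i$ in place of $\nabla h_i$ and never stopping. The ideal and real runs agree until a test fails. All variables below belong to the ideal run.

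Let $p_t$ be the fraction of $\mathcal S$ that would fail one of the three tests of step $t$. Let $\sigma$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{j\le t}p_j\le3/T$. Both $p_t$ and the event $\{\sigma\ge t\}$ are determined before the $t$-th sample is drawn. Since $(1-p_t)^T\le e^{-Tp_t}$, the process
$$\mathbf 1\{\text{no failure through step }t\}\exp\Big(T\sum_{j\le t}p_j\Big)$$
is a supermartingale. Therefore
$$\Pr(\sigma<T\text{ and no test fails})\le e^{-3}.\tag{3}$$

*Step 2: a pathwise inequality.* Let $\bar g_t=g+\operatorname{avg}q_i(s_t)\in\partial\Theta(s_t)$ and $\xi_t=v_t-\bar g_t$, so that $\xi_0=0$. Define the nonnegative numbers
$$c_t=\langle\bar g_t,s_t\rangle-\Theta(s_t),\qquad e_t=\Theta(s_{t-1})-\Theta(s_t)-\langle\bar g_t,s_{t-1}-s_t\rangle.$$
Put $C_t=\sum_{j\le t}jc_j$ and $Z_t=\sum_{j\le t}j\|z_j\|^2$. By convexity, $Z_t\ge\alpha_t\|s_t\|^2$.

From $\alpha_{t-1}(s_t-s_{t-1})=t(z_t-s_t)$ we get
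$$\alpha_t\Theta(s_t)-\alpha_{t-1}\Theta(s_{t-1})=t\langle\bar g_t,z_t\rangle-tc_t-\alpha_{t-1}e_t.$$
The definition of $z_t$ gives
$$\langle G_t,z_t\rangle+\frac{\beta_t}2\|z_t\|^2=\frac{t^2\|v_t-v_{t-1}\|^2-\|G_t\|^2}{2\beta_t},$$
while $\langle G_{t-1},z_t\rangle+\frac{\beta_{t-1}}2\|z_t\|^2\ge-\frac{\|G_{t-1}\|^2}{2\beta_{t-1}}$. Subtracting these two relations bounds $t\langle v_t,z_t\rangle+\lambda t\|z_t\|^2/2$. Summing over the steps yields
$$\alpha_t\Theta(s_t)+\frac\lambda2Z_t+C_t+\frac{\|G_t\|^2}{2\beta_t}\le Y_t,\tag{4}$$
where
$$Y_t=\sum_{j\le t}\Big(\frac{j^2\|v_j-v_{j-1}\|^2}{2\beta}-\alpha_{j-1}e_j-j\langle\xi_j,z_j\rangle\Big).$$

*Step 3: the error term.* Given the past, $\xi_t$ has mean zero, and its second moment is at most $2\Lambda c_t/T$ by Lemma 4.2.

The number $e_t$ is the average of the nonnegative Bregman terms of the $\tilde h_i$. If $i$ passes all three tests, then $\|q_i(s_t)-q_i(s_{t-1})\|^2$ is at most $2\Lambda$ times its term. For the other indices we use $\|q_i(s)\|\le2\Lambda\|s\|$. Hence
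$$\|v_t-v_{t-1}\|^2\le4\Big(\|\xi_t\|^2+\|\xi_{t-1}\|^2+2\Lambda e_t+4\Lambda^2p_t^2(\|s_t\|+\|s_{t-1}\|)^2\Big).$$
We bound the contributions to $E[Y_\sigma]$ in turn.

- The inner products with $\xi_j$ have mean zero.
- Since $t^2+(t+1)^2\le5tT$, the squared noise contributes at most $(20\Lambda/\beta)E[C_\sigma]$.
- For $t\ge2$ we have $t^2\le4\alpha_{t-1}$, so $4\Lambda t^2e_t/\beta\le\alpha_{t-1}e_t$. For $t=1$ we have $e_1=c_1$, which contributes at most $(4\Lambda/\beta)E[C_\sigma]$.
- For $t\le\sigma$ we have $t^2(\|s_t\|+\|s_{t-1}\|)^2\le(\sqrt2+2)^2Z_\sigma\le12Z_\sigma$. Also $\sum_{t\le\sigma}p_t^2\le9/T^2$. These terms contribute at most $864\Lambda^2E[Z_\sigma]/(\beta T^2)\le\lambda E[Z_\sigma]/400$.

Altogether,
$$E[Y_\sigma]\le\tfrac1{100}E\big[C_\sigma+\tfrac\lambda4Z_\sigma\big].$$
Since $\Theta(s/2)\le\Theta(s)/2$, we have $\Theta(s)+\frac\lambda4\|s\|^2\ge-2\Gamma$ for every $s$. So (4) gives $C_\sigma+\frac\lambda4Z_\sigma\le2\alpha_T\Gamma+Y_\sigma$. It follows that $E[Y_\sigma]\le2\alpha_T\Gamma/99$.

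*Step 4: conclusion.* Put $N_t=\sum_{j\le t}j\xi_j$. The subgradient inequality gives
$$\langle G_t,s^*\rangle-C_t\le\alpha_t\Theta(s^*)+\langle N_t,s^*\rangle.$$
Also $-\|G_t\|^2/(2\beta_t)\le\langle G_t,s^*\rangle+\beta_t\|s^*\|^2/2$. Inserting both in (4),
$$0\le\alpha_t\Big(\Theta(s_t)+\frac\lambda2\|s_t\|^2+\Gamma\Big)\le Y_t+\langle N_t,s^*\rangle+\frac{\beta\Gamma}\lambda.$$
Since $\lambda\alpha_T\ge50\beta$, the expectation at $t=\sigma$ is at most $\alpha_T\Gamma/20$. By Markov's inequality, the event that $\sigma=T$ and $\Theta(s_T)+\frac\lambda2\|s_T\|^2>-\Gamma/2$ has probability at most $1/10$.

Outside this event and the event in (3), either a test fails, or equality holds in (2) at $s_T$ and $F(a^+)\le F(a)-\Gamma/2$. Finally, $1/10+e^{-3}<1/4$. ∎

**Lemma 4.4.** *Conditionally on the past, Prox$(y)$ takes $O((m+\bar\tau)\ln(2m))$ expected ticks. It returns a witness or a point $a$ with*
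$$\langle\nabla\varphi(a),y-a\rangle\ge\frac{\|\nabla\varphi(a)\|_H^2}{2\lambda}.\tag{5}$$

*Proof.* Squaring the condition in line 1 gives (5).

A passed test $(i;x,x')$ implies $D_i(x,x')\le2\Lambda\|x-x'\|_B^2$, because $D_i(x,x')\le\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle$. Suppose line 3 is reached, and put $\gamma=\|\nabla F(a)\|_H$, so that $\gamma>\lambda\|a-y\|_B$. The tests in line 2 give
$$F(a)-\min F\ge F(a)-F(a')\ge\frac{\gamma^2}{2\Lambda'}>0$$
and
$$F(y)-F(a)\le\frac{\gamma^2}\lambda+\frac{\Lambda'\gamma^2}{2\lambda^2}.$$
Hence $F(y)-\min F\le4(\Lambda'/\lambda)^2(F(a)-\min F)$ whenever line 3 is reached.

The value $F(a)$ starts at $F(y)$ and never increases. By Lemma 4.3, the expected number of repetitions is therefore $O(\ln(2\Lambda'/\lambda))$. Here $\Lambda'/\lambda=32r^2+1$ and $1\le r\le\sqrt m$.

By Lemma 4.1, one repetition costs $O(m+\bar\tau+T(T+\bar\tau))$ ticks. This is $O(m+\bar\tau)$, because $T=O(r)$ and $r(r+\bar\tau)\le m+\bar\tau$. ∎

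The next lemma shows that a stage can make poor progress only when its final update substantially decreases $\Psi$.

**Lemma 4.5.** *Let $\rho=\rho(G_Q)$, evaluated just before the final update of a stage. For every $x\in\mathbb R^d$,*
$$\varphi(x_Q)-\varphi(x)\le\frac\rho{98R}\|x_0-x\|_A^2.$$

*Proof.* We show that, with the current matrix $H$,
$$\alpha_t(\varphi(x_t)-\varphi(x))+\frac{\|G_t\|_H^2}{4\lambda}\le\langle G_t,x_0-x\rangle.\tag{6}$$
This holds for $t=0$. An update by a witness decreases $H$, so it preserves (6).

For a successful step, put $g=\nabla\varphi(x_t)$. Convexity, (5) and $2\alpha_t\ge t^2$ give
$$\begin{aligned}
\alpha_t\varphi(x_t)-\alpha_{t-1}\varphi(x_{t-1})-t\varphi(x)&\le\alpha_t\langle g,x_t-y\rangle+t\langle g,z-x\rangle\\
&\le t\langle g,x_0-x\rangle-\frac{\|G_t\|_H^2-\|G_{t-1}\|_H^2}{4\lambda}.
\end{aligned}$$
This proves (6). Finally,
$$\langle G_Q,x_0-x\rangle\le\sqrt\rho\,\|G_Q\|_H\|x_0-x\|_A\le\frac{\|G_Q\|_H^2}{4\lambda}+\lambda\rho\|x_0-x\|_A^2,$$
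and $\alpha_Q\ge98\lambda R$. ∎

Call epoch $k$ *representative* if $\frac1m\sum_{i\in\mathcal S}A_i\succeq A/2$ and the minimizer $\hat x$ of $\varphi$ satisfies $\Delta(\hat x)\le\Delta(w_k)/8$.

**Lemma 4.6.** *Conditionally on the past, an epoch is representative with probability at least $7/8$. In a representative epoch,*
$$\varphi(x)-\varphi(\hat x)\le\frac{\varphi(w_k)-\varphi(\hat x)}{32K^2}\quad\Longrightarrow\quad\Delta(x)\le\frac{\Delta(w_k)}2.$$

*Proof.* Write $\Delta=\Delta(w_k)$ and $\|\cdot\|_*=\|\cdot\|_{A^{-1}}$. The first claim is trivial if $m=n$, so let $m<n$.

We use the matrix Chernoff bound [25]: if independent $d\times d$ matrices satisfy $0\preceq X_j\preceq KI$ and $\sum_jE[X_j]\succeq mI$, then $\sum_jX_j\succeq\frac m2I$ except with probability at most $de^{-m/(8K)}$. Apply it to the sampled matrices $A^{-1/2}A_iA^{-1/2}$. The matrix condition then fails with probability $p\le10^{-6}/K$.

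For a uniform index $i$, the vector $\nabla\ell_i(x^*)$ has mean zero, and (1) gives
$$E\|\nabla\ell_i(x^*)\|_*^2\le2K\Delta,\qquad E\|\nabla\ell_i(x)\|_*^2\le4K(\Delta(x)+\Delta).\tag{7}$$
Add an independent index $i_0$ to $\mathcal S=(i_1,\dots,i_m)$, and put $\Phi=\sum_{j=0}^m\ell_{i_j}$. Let $\mathcal E_j$ be the event that the matrix condition holds for the list without $i_j$. On $\mathcal E_j$, let $\hat x_j$ minimize $\Phi-\ell_{i_j}$.

On $\bigcup_j\mathcal E_j$, the function $\Phi$ is $\frac m2$-strongly convex in $\|\cdot\|_A$. Its minimizer $\bar x$ therefore satisfies $\|x-\bar x\|_A\le\frac2m\|\nabla\Phi(x)\|_*$ for all $x$. Since $\nabla\Phi(\hat x_j)=\nabla\ell_{i_j}(\hat x_j)$, convexity gives, on $\mathcal E_j$,
$$\ell_{i_j}(\hat x_j)-\ell_{i_j}(\bar x)\le\frac2m\|\nabla\ell_{i_j}(\hat x_j)\|_*^2.$$
The number $\delta=E[\mathbf 1_{\mathcal E_j}\Delta(\hat x_j)]$ does not depend on $j$, and $i_j$ is independent of $(\mathcal E_j,\hat x_j)$. So (7) yields
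$$\delta\le\frac{8K}m(\delta+\Delta)+\frac1{m+1}E\sum_j\mathbf 1_{\mathcal E_j}\big(\ell_{i_j}(\bar x)-\ell_{i_j}(x^*)\big).$$
By $\Phi(\bar x)\le\Phi(x^*)$ and convexity, the last sum is at most
$$\sum_j\mathbf 1_{\mathcal E_j^c}\|\nabla\ell_{i_j}(x^*)\|_*\cdot\frac2m\|\nabla\Phi(x^*)\|_*.$$
By Cauchy–Schwarz and (7), each summand has expectation at most $6K\sqrt{p/m}\,\Delta$. Since $m\ge693K$, we obtain $\delta\le\Delta/80$. Markov's inequality bounds the total failure probability by $1/10+p\le1/8$.

For the implication, $\nabla\varphi(w_k)=\nabla f(w_k)$ and strong convexity give $\varphi(w_k)-\varphi(\hat x)\le\|\nabla f(w_k)\|_*^2\le2K\Delta$. The hypothesis then gives $\|x-\hat x\|_A^2\le\Delta/(4K)$. By smoothness and (1),
$$\Delta(x)\le2\Delta(\hat x)+K\|x-\hat x\|_A^2\le\Delta/2.\qquad∎$$

**Theorem 4.7 (Main theorem).** *Let Assumption 1 hold. For every schedule, every $R\ge1$ and every $k\ge0$,*
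$$E[f(w_k)-f(x^*)]\le\Big(\frac23\Big)^{k-\psi/R}\big(f(w_0)-f(x^*)\big).$$
*With $R=1+\psi/J$ and $k=\lceil4J\rceil$, we have $E[\Delta(w_k)]\le\epsilon\Delta(w_0)$. The expected number of ticks is then*
$$O\Big(nJ+\ln^3(2dK)\Big[(\sqrt\nu+\bar\tau)\sqrt{KJ(J+\psi)}+(\nu+\bar\tau)\psi\Big]\Big),\tag{8}$$
*and the method stores $O(\psi+J\ln(2K))$ correction pairs.*

*Proof.* Let $V$ be the number of witnesses in the first $k$ epochs, and let $\rho_1,\dots,\rho_{kL}$ be the ratios in Lemma 4.5. Lemma 3.1 and $\Psi\ge0$ show that every stage terminates and that
$$V+\frac12\sum_j\rho_j\le\psi+kL\ln2.\tag{9}$$
Call an epoch *costly* if the mean of its $L$ ratios exceeds $8R$. By (9), at most $\psi/(4R)+k/5$ epochs are costly.

In a representative epoch, $\|x_0-\hat x\|_A^2\le4(\varphi(x_0)-\varphi(\hat x))$ for every $x_0$. By Lemma 4.5, stage $j$ multiplies the gap of $\varphi$ by at most $\rho_j/(24R)$. If the epoch is not costly, the AM–GM inequality bounds the product of these factors by $3^{-L}\le1/(32K^2)$. Lemma 4.6 then shows that the epoch halves $\Delta$.

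No epoch increases $\Delta$. If $X$ counts the epochs that are not representative, Lemma 4.6 gives $E[2^X]\le(9/8)^k$. Hence
$$E[\Delta(w_k)]\le2^{\psi/(4R)}\Big(\frac98\,2^{-4/5}\Big)^k\Delta(w_0)\le\Big(\frac23\Big)^{k-\psi/R}\Delta(w_0).$$
For the stated parameters, $k-\psi/R\ge3J$, which gives accuracy $\epsilon$.

By (9), there are at most $kLQ+\psi+kL$ calls to *Prox* and at most $\psi+2kL$ updates. The full passes cost $O(k(n+\bar\tau))$ ticks. Moreover,
$$(m+\bar\tau)Q\le m+\bar\tau+14(\sqrt m+\bar\tau)\sqrt{KR}.$$
Both $L$ and $\ln(2m)$ are $O(\ln(2dK))$. Also $m=O(\nu\ln(2dK))$ and $\nu+\bar\tau\le(\sqrt\nu+\bar\tau)\sqrt K$. Lemma 4.4 now gives (8). ∎

**Corollary 4.8.** *Let each $f_i$ be $\mu$-strongly convex with $l$-Lipschitz gradient, as in [1], and take $B_0=\mu I$. Let $\kappa_*\le\kappa$ be the smallest $K$ in an admissible pair. Then Theorem 4.7 applies with*
$$(K,\psi)=(\kappa,0)\qquad\text{and also with}\qquad(K,\psi)=\big(2\kappa_*,\ d\ln(2\kappa)\big).$$
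*If the $f_i$ are quadratic, then $\kappa_*\le n$, however large $\kappa$ is.*

*Proof.* The first choice was noted in Section 3.2. An admissible pair satisfies $\mu I/K\preceq A\preceq lI$ and $A_i\preceq lI$, so $\kappa_*$ is attained by compactness.

Take an optimal $A$, and replace $A$ and $A_i$ by $(A+\mu I)/2$ and $(A_i+\mu I)/2$. The result is admissible with $K=2\kappa_*$. The eigenvalues of the new $A^{-1}B_0$ lie in $[1/\kappa,2]$, where $t-1-\ln t\le\ln(2\kappa)$.

For quadratics, take $A_i=\nabla^2f_i$ and $A=\nabla^2f$, and note that $A_i\preceq nA$. ∎

**Remark 4.9 (Comparison with AsySQN).** Let $\eta$ be the step size in [1], and let $\mu_1,\mu_2$ be its spectral bounds, so that $\kappa_H=\mu_2/\mu_1$. Its condition $\theta<1$ forces $\eta<\mu\mu_1/(8l^2\mu_2^2)$. For an epoch of $m'$ updates, its rate therefore satisfies
$$\theta\ge(1+m'\eta\mu\mu_1)^{-1}\ge\exp\big(-m'/(8\kappa^2\kappa_H^2)\big).$$
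This is the entry in Table 1. The first choice in Corollary 4.8 removes $\kappa_H$ and matches the best first-order entry up to logarithms. The second replaces $\kappa$ by $\kappa_*$, which can be arbitrarily smaller.

**Remark 4.10 (Affine invariance).** The constant $\kappa_*$ does not depend on the coordinates. A bad choice of coordinates costs only the $\psi$-terms in (8), and these do not grow with $n$ once $n\ge K$.

**Remark 4.11 (Asynchronous delay).** A delay $\bar\tau\le\sqrt\nu$ changes (8) by at most a factor of two, so the bound gives linear speedup in this range. Since $\bar\tau\le P(2+\ln P)$, the guarantee also holds when delays are unbounded and depend on the samples.

## 5. Lower Bound

Consider $\tau+1$ threads that write in turn, so that the job completed at tick $t$ is chosen from the results of ticks up to $t-\tau-1$. A job may evaluate one component and its gradient at any finite set of points.

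Following [26], call a randomized method *zero-respecting* if its query points and output are supported on coordinates where some gradient already available to it is nonzero. With $w_0=0$ and a scalar initial matrix, this class contains AsySQN, BFGS, L-BFGS, SVRG, Katyusha and Algorithm 1. It excludes methods that probe arbitrary directions.

We use Nesterov's chain [24], which was applied to delays in [27] and split among components in [28]. A term of the form $nJ/\ln n$ appears in [29]. What is new here is the dependence on $\psi$.

**Theorem 5.1.** *Let $n\ge1$ and $\tau\ge0$ be integers, and let $K\ge64$ and $\psi\ge0$. Suppose a zero-respecting method attains $E[\Delta(x)]\le\epsilon\Delta(0)$ on all sums of $n$ strongly convex quadratics that satisfy Assumption 1 with $B_0=I$. Then on one of them, of dimension polynomial in $K,J,\psi$, its expected number of ticks is*
$$\Omega\Big(n+\frac{nJ}{\ln(2n)}+(\sqrt\nu+\tau)\sqrt{KJ(J+\psi)}+\frac{(\nu+\tau)\psi}{\ln(2+\psi)}\Big).$$

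*Proof.* *Step 1: the instance.* Fix integers $k\ge0$ and $1\le b\le n$. Fix $\mu\in(0,1]$ and $q\in(0,1)$ with $q^{2k}\ge e^{-J/2}$. Put $d=k+1$, $\gamma=\mu q/(1-q)^2$ and
$$f(x)=\frac\mu2\|x\|^2+\frac{\gamma(1-q)}2x_d^2+\sum_{j=0}^k\chi_j(x).$$
The *links* are $\chi_0=-x_1$ and $\chi_j=\frac\gamma2(x_{j+1}-x_j)^2$ for $j\ge1$.

Split the indices into $b$ groups of size at least $n/(2b)$, and give each link to an independent uniform group. The component $f_i$ consists of the first two terms of $f$ and the links of its group, where the links are multiplied by $n$ divided by the group size. Then
$$\nabla^2f=\mu I+\gamma W,\qquad\mu I\preceq\nabla^2f_i\preceq\mu I+2b\gamma W.$$
Here $W\preceq4I$ is the path Laplacian with $1-q$ added to its last diagonal entry.

Put $c=\mu+\gamma(1-q)$. Substitution shows that $x_j^*=q^{j-1}/c$ and $\Delta(0)=1/(2c)$. Every $x$ with $x_d=0$ therefore satisfies
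$$\Delta(x)\ge\frac c2(x_d^*)^2=q^{2k}\Delta(0)>4\epsilon\Delta(0).\tag{10}$$

*Step 2: time to reach the last coordinate.* Let $t_j$ be the first tick returning a gradient whose coordinate $j+1$ is nonzero. That job must query the group that owns link $j$. For $j\ge1$ it must also use a point with $x_j\ne0$, so only ticks after $t_{j-1}+\tau$ are eligible. For $j=0$, all ticks are eligible.

Before $t_j$, the run coincides with the run in which links $j,\dots,k$ are deleted. Condition on the method's random choices and on the owners of the earlier links. The owner of link $j$ is then hit within the first $\lfloor b/4\rfloor$ eligible ticks with probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$, fewer than half of the links are hit this early. In that case
$$t_k>N:=k\tau+(k+1)b/8.$$
Suppose the method used at most $N/4$ expected ticks for every assignment. With probability at least $1/4$ it would stop before $t_k$, and (10) would contradict its accuracy. So some assignment needs $\Omega(k\tau+(k+1)b)$ expected ticks. It remains to choose parameters that satisfy Assumption 1.

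*Step 3: the terms in $n$.* Take $b=n$, $\mu=1$, $q=1/(2n)$ and $k=\lfloor J/(4\ln(2n))\rfloor$. Then $\gamma\le2/n$ and $I\preceq\nabla^2f_i\preceq17I$. So $A=I$ is admissible with $\Psi(I)=0$. This gives the first two terms.

*Step 4: the other terms.* Let $b\le\min\{n,K/64\}$ and $\mu=\min\{1,2J/\psi\}$, with $\mu=1$ if $\psi=0$. Take $k=\max\{k_1,k_2\}$ and $q=e^{-J/(4k)}$, where
$$k_1=\Big\lfloor\frac J{16}\sqrt{\frac K{b\mu}}\Big\rfloor,\qquad k_2=\Big\lfloor\frac\psi{8\ln(2+\psi)}\Big\rfloor.$$
Since $k\ge\lfloor J/2\rfloor\ge J/4$,
$$\frac J{4k}\le\sqrt{\mu/\gamma}=2\sinh\frac J{8k}\le\frac J{3k}.$$
The eigenvalues $\omega_0\le\dots\le\omega_k$ of $W$ satisfy $\omega_j\ge4\sin^2\frac{\pi j}{2d}\ge j^2/k^2$.

Let $A$ have the eigenvectors of $W$. Let its eigenvalue $a_j$ be the point nearest to $1$ in the nonempty interval
$$\Big[\frac{\mu+2b\gamma\omega_j}K,\ \mu+\gamma\omega_j\Big].$$
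Then $(A,K)$ is admissible with $A_i=\nabla^2f_i$, and $\Psi(I)=\sum_j(1/a_j-1+\ln a_j)$.

Terms with $a_j<1$ occur only if $\mu=2J/\psi<1$. Their sum is at most
$$\sum_{j\ge0}\frac1{\mu+\gamma j^2/k^2}\le\frac1\mu+\frac{\pi k}{2\sqrt{\mu\gamma}}\le\frac{1+\pi J/6}\mu\le\frac J\mu=\frac\psi2.$$
Terms with $a_j>1$ satisfy
$$a_j\le\frac12+\frac{128\,b\mu k^2}{KJ^2}.$$
If $k=k_1$, the right side is at most $1$, so there are no such terms. If $k=k_2$, it is at most $k^2$, and these terms sum to at most $4k\ln k\le\psi/2$. In both cases $\Psi(I)\le\psi$.

Finally, $1/\mu\ge(J+\psi)/(3J)$ and $k\ge1$, so
$$k=\Omega\Big(\sqrt{KJ(J+\psi)/b}+\frac\psi{\ln(2+\psi)}\Big).$$
The choice $b=1$ gives the terms in $\tau$, and $b=\min\{n,\lfloor K/64\rfloor\}$ gives the terms in $\nu$. The largest of the three lower bounds is at least one third of their sum. ∎

## 6. Conclusion

We have determined, up to logarithmic factors, the complexity of asynchronous finite-sum minimization in an unknown metric among zero-respecting methods. A stochastic quasi-Newton method attains it under the assumptions of AsySQN, with no dependence on $\kappa_H$ and no need for bounded delays.

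The method uses component values as well as gradients, and takes upper bounds $K$ and $\psi$ as inputs. Its constants are large, and we make no empirical claims. Removing the logarithmic gaps, and extending the lower bound to methods that probe arbitrary directions, remain open.
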